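# The price of leverage in optimal partitioning: what D-optimality does and does not control

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment on heterogeneous treatment effects must split one pool of individuals into two informative arms. Such a split exists whenever every leverage score is at most $1/2$, and it then has constant D-efficiency. We determine, up to a logarithmic factor in the exponent, what happens to the other classical criteria near this boundary. With $d$ covariates and leverage at most $1/2-\delta$, a randomized polynomial-time algorithm inflates the variance of every treatment contrast by at most $d^{O(\delta^{-1}\log(1/\delta))}$. For small $\delta$, there are covariates on which every design, randomized or not, inflates even the average predictive variance by $d^{\Omega(1/\delta)}$. More generally, Kiefer's criterion of order $p$ admits a dimension-free guarantee when $p\lesssim\delta/\log(1/\delta)$ and admits none when $p\gtrsim\delta$. Among the criteria of order $p\ge0$, only D-optimality remains controlled up to leverage $1/2$.

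## 1 Introduction

A firm or agency that plans to target an intervention needs to learn how its effect varies with the attributes of the recipient. In a linear model, this amounts to fitting one regression among the treated and another among the controls. Each individual can serve in only one of them, so the arms compete for information.

Wang, Xie & Ryzhov (2026) formalized this competition as *D-optimal partitioning*, which maximizes the product of the determinants of the two information matrices. They traced its difficulty to individuals with high leverage scores and related it to matrix discrepancy. They also judged designs by a second measure, the predictive variances of individual treatment effects. This raises a question that comes before any choice of algorithm. Given a bound $L$ on leverage, how precise is the best design, and does the answer depend on how precision is measured?

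Two regimes are understood. For $L<1/4$, the solution of the Kadison–Singer problem supplies a partition within a constant factor of the ideal for every contrast. For $L>1/2$, there may be too few individuals to identify both regressions. Identification is guaranteed for all $L\le1/2$, and it has been expected that any fixed margin below $1/2$ also guarantees constant efficiency (Leake & Ravichandran, 2020).

We find that the margin $\delta=1/2-L$ governs something else. Near the boundary, the variances of the best design have a power-law tail in the worst case, and the index of that tail is $\delta$ up to a logarithmic factor. The determinant sees only the logarithms of these variances and stays bounded. Every positive moment diverges once $\delta$ is small enough.

This paper makes three contributions. 1) We give a weighted determinantal design whose loss is polynomial in $d$ for every $L<1/2$, together with a polynomial-time algorithm. 2) We construct covariates on which every design has polynomial loss, with an exponent that matches the upper bound up to a factor $O(\log(1/\delta))$. 3) We deduce that the critical leverage for Kiefer's criterion of order $p$ is $1/2-p^{1+o(1)}$ as $p\to0$, and is below $1/2$ for every $p>0$.

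## 2 Literature review

Optimized treatment assignment was studied by Bertsimas et al. (2015) and Bhat et al. (2020) for scalar effects, and by Zhang et al. (2022) for covariate-dependent effects. Wang, Xie & Ryzhov (2026) introduced the model used here, proved that its log-determinant objective has no constant additive approximation unless $P=NP$, and developed a column generation method. For partition constraints in general, Sun & Vondrák (2026) and Bansal & Xu (2026b) give algorithms for determinant maximization, and Bansal & Xu (2026a) prove hardness for the A- and E-criteria. Those results compare an algorithm with the best design. Ours compare the best design with the ideal.

The closest work concerns matrix discrepancy. Building on Marcus et al. (2015), Bownik et al. (2019) proved that leverage $L<1/4$ allows variance inflation at most $(1-4L)^{-2}$ for all contrasts. Polynomial-time versions for smaller leverage are due to Ezeunala & Jiang (2026), Jadbabaie et al. (2026) and Kathuria (2026). At $L=1/2$, identification follows from Edmonds (1965), but no dimension-free bound is possible (Casazza et al., 2007). For $1/4\le L<1/2$, the best published bound we know of is exponential in $d$. It follows from the determinant inequality of Anari & Oveis Gharan (2017), which we recall in Section 3.2.

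Our design is a two-arm version of volume sampling (Avron & Boutsidis, 2013; Dereziński & Warmuth, 2018; Nikolov et al., 2019). Its analysis uses real stability as in Marcus et al. (2015), and a level-set argument in the spirit of Agrawal et al. (2018). The algorithm relies on the counting theorem of Chen & Liu (2026). Our lower bound uses standard results from free probability. Its mechanism resembles the exponential ill-conditioning of Toeplitz matrices with nonzero winding number (Reichel & Trefethen, 1992).

## 3 Model and main result

Section 3.1 defines the criteria, Section 3.2 treats the determinant, and Section 3.3 states the main theorem. All proofs are in the Appendix.

### 3.1 Criteria and leverage

Individual $i$ has covariates $x_i\in\mathbb R^d$ and response $Z_ix_i^\top\theta+x_i^\top\beta+\varepsilon_i$. Here $Z_i=\pm1$ is the treatment status, and the errors are independent with mean zero and unit variance. The matrix $X$ with rows $x_i^\top$ has full column rank. There is no treatment budget. Put
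$$u_i=(X^\top X)^{-1/2}x_i,\qquad \ell_i=\|u_i\|^2,\qquad A_S=\sum_{i\in S}u_iu_i^\top .$$
The numbers $\ell_i$ are the leverage scores. If $S$ is the treated set, the least squares estimator $\hat\theta$ is half the difference of the two arm-wise estimators. Its normalized covariance is
$$\Sigma_S=(X^\top X)^{1/2}\operatorname{Cov}(\hat\theta)(X^\top X)^{1/2}=\tfrac14\left(A_S^{-1}+A_{S^c}^{-1}\right)\succeq I .$$
The ideal value $I$ would be attained if each individual could be divided evenly between the arms. A *design* is a distribution $\pi$ on sets $S$, and its normalized covariance is $\Sigma_\pi=\mathbb E_\pi\Sigma_S$.

The criteria of Kiefer (1974) are
$$\Phi_p(\Sigma)=\left(d^{-1}\operatorname{tr}\Sigma^p\right)^{1/p},\qquad \Phi_0(\Sigma)=(\det\Sigma)^{1/d},\qquad\Phi_\infty(\Sigma)=\lambda_{\max}(\Sigma).$$
All are infinite if an arm is singular with positive probability. Minimizing $\Phi_0(\Sigma_S)$ is D-optimal partitioning. The value $\Phi_1$ is the mean of the predictive variances $x_i^\top\operatorname{Cov}(\hat\theta)x_i$, divided by its ideal value. The value $\Phi_\infty$ is the largest variance inflation of any contrast. We study
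$$R_p(d,L)=\sup_{X:\ \max_i\ell_i\le L}\ \inf_\pi\ \Phi_p(\Sigma_\pi),$$
where $X$ has $d$ columns and any number $n$ of rows.

### 3.2 The determinant

For weights $w_i>0$, let $A_S(w)=\sum_{i\in S}w_iu_iu_i^\top$ and
$$Q(w)=2^{2d-n}\sum_S\det A_S(w)\det A_{S^c}(w).\tag{1}$$
The next bound is a direct application of Anari & Oveis Gharan (2017).

**Lemma 3.1.** *If all $\ell_i\le1/2$, then $Q(w)\ge4^{-d}\prod_iw_i^{2\ell_i}$.*

The number $Q(\mathbf 1)$ is the average of $1/\det\Sigma_S$ over all $S$. Hence $Q(\mathbf 1)\le1$ and $R_0(d,1/2)\le4$. In contrast, $2d-1$ vectors of equal leverage $d/(2d-1)$ cannot fill two arms. So for $L>1/2$, every $R_p(d,L)$ is infinite for large $d$.

### 3.3 Main theorem

For $0<\delta<1/2$, define
$$\vartheta=\vartheta(\delta)=\frac{\log(1+\delta/8)}{2\log(192/\delta^3)},$$
which is of order $\delta/\log(1/\delta)$.

**Theorem 3.1.** *Let $L=1/2-\delta$ and $0<p\le\infty$.*

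*i) Every $X$ with leverage at most $L$ has an assignment $S$ with $\operatorname{tr}\Sigma_S^{\vartheta}\le8d$. Consequently,*
$$R_p(d,L)\le8^{1/\vartheta}\,d^{\max\{0,\ 1/\vartheta-1/p\}}.$$

*ii) There are absolute constants $c_0,\delta_0>0$ such that, for $\delta\le\delta_0$ and all sufficiently large $d$,*
$$R_p(d,L)\ge c(\delta,p)\,d^{\,c_0/\delta-1/(3p)},\qquad c(\delta,p)>0 .$$
*The bound is attained by matrices with $n\le3d$ rows.*

Define the critical leverage $L_p=\sup\{L:\sup_dR_p(d,L)<\infty\}$.

**Corollary 3.1.** *We have $L_0=1/2$, and $L_p<1/2$ for every $p>0$. There are absolute constants $c,C>0$ such that, for all sufficiently small $p$,*
$$cp\ \le\ \tfrac12-L_p\ \le\ Cp\log(1/p).$$
*For each fixed $p>0$, the growth exponent of $R_p(d,1/2-\delta)$ in $d$ is $\delta^{-1+o(1)}$ as $\delta\to0$.*

In particular, at $L=1/2$ the D-optimal partition has D-efficiency at least $1/4$, while the average predictive variance of every design can exceed its ideal value by more than any power of $d$. The case $p=\infty$ is incompatible with the expectation, recorded by Leake & Ravichandran (2020), that projections with diagonal bounded below $1/2$ can be nontrivially paved by two blocks. The theorem also quantifies this failure from both sides, and shows that it persists after averaging over all directions.

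## 4 A weighted determinantal design

Instead of maximizing the product of determinants, we sample from a weighted version of it:
$$\pi_w(S)\propto\det A_S(w)\det A_{S^c}(w),\qquad w\in(0,1]^n .$$
By symmetry, each individual is treated with probability $1/2$. The weights affect only the assignment, and estimation is by ordinary least squares.

Let $q_i=w_i\,\partial_i\log Q(w)$. This is the expected weighted leverage of $i$ within its own arm, and $\sum_iq_i=2d$. When $q_i$ is close to $1$, individual $i$ is almost indispensable, and we reduce its weight. Call $w$ *calibrated* if
$$q_i\le1-\delta/2\ \text{ for all }i,\qquad q_i\ge1-3\delta/2\ \text{ whenever }w_i<1 .$$

**Lemma 4.1.** *If all $\ell_i\le1/2-\delta$, calibrated weights exist. They can be found in $O(d/\delta^2)$ steps, each using estimates of the $q_i$ with additive error $\delta/8$.*

An individual who is dispensable in its own arm is also well predicted by the other arm.

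**Lemma 4.2.** *If $q_i<1$, then*
$$s_i:=w_i\,\mathbb E_{\pi_w}\,u_i^\top\left(A_S(w)^{-1}+A_{S^c}(w)^{-1}\right)u_i\ \le\ q_i+\frac{q_i}{1-q_i}.$$

It remains to show that few weights are small. Individuals with small weights use $q_i\ge1-3\delta/2$ dimensions each, while their leverage accounts for only $2\ell_i\le1-2\delta$. This mismatch forces the level sets of $w$ to shrink geometrically.

**Theorem 4.1.** *If all $\ell_i\le1/2-\delta$ and $w$ is calibrated, then $\operatorname{tr}\Sigma_{\pi_w}^\vartheta\le8d$.*

**Proposition 4.1.** *For rational $X$ and $\delta$ with all $\ell_i\le1/2-\delta$, a randomized algorithm running in time polynomial in the input length and $1/\delta$ returns, with probability at least $1/2$, a set $S$ with $\operatorname{tr}\Sigma_S^\vartheta\le32d$.*

## 5 Covariates that defeat every design

Section 5.1 exhibits six individuals for whom splitting always creates a bias of the same sign. Section 5.2 chains many copies, so that the bias becomes exponential growth. Section 5.3 shows that no assignment can interrupt the growth.

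### 5.1 Six individuals

For $r\in[3/2,2]$, let $X_r$ be the $6\times3$ matrix obtained by stacking $I_3$ above $(\sqrt r/14)F$, where
$$F=\begin{pmatrix}10&5&-1\\-1&10&5\\5&-1&10\end{pmatrix}.$$
Let $U=X_r(X_r^\top X_r)^{-1/2}$, with rows $u_i^\top$. Let $f$ be the unit vector in the direction of $(X_r^\top X_r)^{-1/2}\mathbf 1$. Let $e$ be the normalized residual of $v=(0,0,0,1,1,1)^\top$ after regression on $X_r$, so that $U^\top e=0$.

**Lemma 5.1.** *There is $\kappa>0$ such that the following hold for all $r\in[3/2,2]$.*

*i) For every $S$ of size three, $U_S$ is invertible, and $\tau_S=f^\top U_S^{-1}e_S$ satisfies $\tau_S+\tau_{S^c}\le-2\kappa$.*

*ii) Any two of the $u_i$, together with $f$, are linearly independent.*

*iii) The last three individuals have equal leverage. It is $9/19$ at $r=3/2$ and $44/81$ at $r=2$.*

Given responses $e$, the pooled estimate of the contrast $f$ is zero. The average of the two arm-wise estimates is negative for all ten balanced splits.

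### 5.2 Stages

We describe an individual by the linear form $b\mapsto x_i^\top b$ on the parameter space. The *energy* of a set of individuals is the sum of the squares of their forms. The leverage of an individual is the supremum of its squared form divided by the total energy.

Fix a small $\eta\le\kappa/22$ with $1/\eta$ an integer. Then fix $\varepsilon$ small in terms of $\eta$, and $\delta_0$ small in terms of both. For $\delta\le\delta_0$, put
$$T=\lfloor\eta/(6\delta)\rfloor,\qquad\varphi_t=\tfrac12-3\eta+6\delta t,\qquad\gamma_t=\frac{\varphi_t}{1-\varphi_t}\qquad(0\le t\le T).$$
A *stage* of width $N$, with $N'=\eta N/2$ an integer, takes as input a *register* $y_0\in\mathbb R^N$. This is a surjective linear function of earlier parameters. The stage uses orthogonal matrices $O_1,\dots,O_{T+1}$ and has three parts.

**Layers $t=1,\dots,T$.** Set $\tilde y=O_ty_{t-1}$. For each coordinate $j$, create a *cell* with new parameters $b\in\mathbb R^3$ and six individuals whose forms are
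$$u_i^\top b+\sqrt{a_-}\,e_i\tilde y_j,\qquad i=1,\dots,6 .$$
Update the register by $y_{t,j}=\rho\,(\tilde y_j+\sqrt{a_+}\,f^\top b)$. Here $a_\pm=\varepsilon e^{\pm\omega}$ and $\rho^{-2}=(1+a_-)^{-1}+a_+$. The values $r\in[3/2,2]$ and $\omega\in[0,10\eta]$ depend on $t$ and are chosen in Lemma 5.2.

**Closing block.** Create parameters $b'\in\mathbb R^N$ and $(3-3\eta)N$ individuals, whose forms are the entries of $Wb'+\sqrt{\gamma_T}\,Ey_T$. The matrix $[W\ E]$ has $2N$ orthonormal columns, and $WW^\top+\varphi_TEE^\top$ has constant diagonal. Such a choice exists because every real symmetric matrix is orthogonally similar to one with constant diagonal (Horn, 1954).

**Output.** The output register consists of the first $N'$ coordinates of $O_{T+1}y_T$.

**Lemma 5.2.** *The values $r,\omega$ can be chosen so that the following holds for all $O_1,\dots,O_{T+1}$. If the earlier individuals have energy at least $\|y_0\|^2$, then every individual of the stage has leverage at most $1/2-\delta$. Moreover, the total energy is at least the squared norm of the output.*

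### 5.3 Growth of the variance

Fix an arm and a register. A matrix $\Gamma\succeq0$ is a *certificate* if every $y$ in its range is the register's value at some parameter vector where the arm's energy is at most $y^\top\Gamma^+y$. Only individuals and parameters introduced so far are counted. Thus $\Gamma$ is a lower bound on the arm's covariance for the register. We measure it by the soft rank
$$\nu(\Gamma)=\operatorname{tr}\,\Gamma(I+\Gamma)^{-1}.$$

A cell acts on a certificate in one of three ways. In each case the arm's forms in the cell can be made to vanish.

- If the arm has three individuals $S$, take $b=-\sqrt{a_-}\,U_S^{-1}e_S\tilde y_j$. The coordinate is multiplied by $\rho(1-\varepsilon\tau_S)$.
- If it has four, require $\tilde y_j=0$ and take $b=0$. The coordinate is conditioned to be zero.
- If it has two, Lemma 5.1(ii) lets $y_{t,j}$ take any value, whatever $\tilde y_j$ is.

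By Lemma 5.1(i), balanced cells increase the product of the two arms' variances. The next lemma accounts for unbalanced cells. Conditioning is meant in the Gaussian sense, as a Schur complement.

**Lemma 5.3.** *For all $\mu,\xi>0$ there is $c>0$ such that the following holds for large $N$. Let $\Gamma\succeq0$ be $N\times N$ with $\nu(\Gamma)\ge h$. Let $m_+,m_-\ge0$ be integers with*
$$h-m_+\ge\mu N,\qquad N-h-m_-\ge\mu N .$$
*Let $D$ be diagonal of order $N-m_+-m_-$, with entries in $[1/2,2]$, and let $O$ be Haar orthogonal. Form $\Gamma'$ from $O\Gamma O^\top$ by conditioning $m_+$ specified coordinates to be zero, deleting these and $m_-$ other specified coordinates, and multiplying on both sides by $D$. With probability at least $1-e^{-cN^2}$,*
$$\nu(\Gamma'/\lambda)\ge h-m_+-\xi N,\qquad\lambda=\frac{h}{h-m_+}\cdot\frac{N-h-m_-}{N-h}\cdot\frac1{\operatorname{avg}_jD_{jj}^{-2}}.\tag{2}$$

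A cell with four individuals in one arm has two in the other. The resulting factors in (2) multiply to at least one, provided that the two soft ranks sum to at most $N$. The closing block has fewer than $N$ spare individuals, which is what lets us maintain this condition.

**Proposition 5.1.** *Consider a design matrix built from consecutive stages with independent Haar matrices, and fix an assignment. Either an arm is singular for every choice of these matrices, or the following holds in each stage of sufficiently large width $N$.*

*Suppose the two arms have input certificates with $\nu(\Gamma_k/\alpha_k)\ge(1-\eta)N$ for $k=1,2$. Then, with conditional probability at least $1-e^{-c(\delta)N^2}$, they have output certificates with*
$$\nu(\Gamma_k'/\alpha_k')\ge(1-\eta)N',\qquad\alpha_1'\alpha_2'\ge e^{2c_1/\delta}\alpha_1\alpha_2 .$$
*Here $c_1>0$ is an absolute constant.*

A stage therefore shrinks the register by a constant factor and raises the variance scale by $e^{c_1/\delta}$. Running $\Theta(\log d)$ stages gives Theorem 3.1(ii).

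## 6 Conclusion

A margin $\delta$ below the identification boundary controls moments of the variance spectrum up to order roughly $\delta$, and in general no further. Weighted determinantal sampling attains this order up to a logarithmic factor. Near the boundary, good D-efficiency need not come with good predictive variance, and the gap can be a feature of the covariates that no algorithm can repair.

Several questions remain. We have not removed the factor $\log(1/\delta)$. Our constants $c_0$ and $\delta_0$ are very small, and we do not determine $L_1$ or $L_\infty$. The lower bound uses specially constructed covariates and makes no claim about typical data. Treatment budgets are not covered.

## References

Agrawal, S., Zadimoghaddam, M. & Mirrokni, V. (2018), 'Proportional allocation: simple, distributed, and diverse matching with high entropy', *Proceedings of ICML*.

Anari, N. & Oveis Gharan, S. (2017), 'A generalization of permanent inequalities and applications in counting and optimization', *Proceedings of STOC*; arXiv:1702.02937.

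Avron, H. & Boutsidis, C. (2013), 'Faster subset selection for matrices and applications', *SIAM Journal on Matrix Analysis and Applications* **34**(4).

Bansal, N. & Xu, Y. (2026a), 'Hardness of A/E-design under partition constraints', arXiv:2608.05468.

Bansal, N. & Xu, Y. (2026b), 'Efficient algorithms for subdeterminant maximization under partition matroids', arXiv:2609.18103.

Bercovici, H. & Voiculescu, D. (1993), 'Free convolution of measures with unbounded support', *Indiana University Mathematics Journal* **42**(3).

Bertsimas, D., Johnson, M. & Kallus, N. (2015), 'The power of optimization over randomization in designing experiments involving small samples', *Operations Research* **63**(4).

Bhat, N., Farias, V. F., Moallemi, C. C. & Sinha, D. (2020), 'Near-optimal A-B testing', *Management Science* **66**(10).

Bownik, M., Casazza, P. G., Marcus, A. W. & Speegle, D. (2019), 'Improved bounds in Weaver and Feichtinger conjectures', *Journal für die reine und angewandte Mathematik* **749**.

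Casazza, P. G., Edidin, D., Kalra, D. & Paulsen, V. I. (2007), 'Projections and the Kadison–Singer problem', *Operators and Matrices* **1**(3).

Chen, X. & Liu, K. (2026), 'An FPRAS for counting common bases of two matroids', arXiv:2610.06724.

Collins, B. & Śniady, P. (2006), 'Integration with respect to the Haar measure on unitary, orthogonal and symplectic group', *Communications in Mathematical Physics* **264**.

Dereziński, M. & Warmuth, M. K. (2018), 'Reverse iterative volume sampling for linear regression', *Journal of Machine Learning Research* **19**.

Edmonds, J. (1965), 'Lehman's switching game and a theorem of Tutte and Nash-Williams', *Journal of Research of the National Bureau of Standards* **69B**.

Ezeunala, E. & Jiang, H. (2026), 'Kadison–Singer in deterministic polynomial time', arXiv:2609.17266.

Horn, A. (1954), 'Doubly stochastic matrices and the diagonal of a rotation matrix', *American Journal of Mathematics* **76**(3).

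Jadbabaie, A., Saberi, A. & Sra, S. (2026), 'Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time', arXiv:2609.23855.

Jerrum, M. R., Valiant, L. G. & Vazirani, V. V. (1986), 'Random generation of combinatorial structures from a uniform distribution', *Theoretical Computer Science* **43**.

Kathuria, T. (2026), 'A walk from free probability to matrix discrepancy II: Weaver's problem and the Kadison–Singer conjecture', arXiv:2609.18913.

Kiefer, J. (1974), 'General equivalence theory for optimum designs (approximate theory)', *The Annals of Statistics* **2**(5).

Leake, J. & Ravichandran, M. (2020), 'Mixed determinants and the Kadison–Singer problem', *Mathematische Annalen* **377**; arXiv:1609.04195.

Marcus, A. W., Spielman, D. A. & Srivastava, N. (2015), 'Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem', *Annals of Mathematics* **182**(1).

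Meckes, E. S. (2019), *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press.

Nikolov, A., Singh, M. & Tantipongpipat, U. (2019), 'Proportional volume sampling and approximation algorithms for A-optimal design', *Proceedings of SODA*.

Reichel, L. & Trefethen, L. N. (1992), 'Eigenvalues and pseudo-eigenvalues of Toeplitz matrices', *Linear Algebra and its Applications* **162–164**.

Sun, Y. & Vondrák, J. (2026), 'Determinant maximization subject to a partition matroid constraint via stable distributions', arXiv:2609.17407.

Voiculescu, D. (1991), 'Limit laws for random matrices and free products', *Inventiones Mathematicae* **104**.

Wang, J., Xie, W. & Ryzhov, I. O. (2026), 'D-optimal partitioning: design of experiments under heterogeneous treatment effects', preprint.

Zhang, Q., Khademi, A. & Song, Y. (2022), 'Min-max optimal design of two-armed trials with side information', *INFORMS Journal on Computing* **34**(1).

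## 7 Appendix: proofs

A real polynomial is *stable* if it has no zero with all coordinates in the open upper half-plane. We use three standard facts (see Marcus et al., 2015). The polynomial $\det\sum_iz_iB_i$ is stable or zero when all $B_i\succeq0$. The operators $a+\partial_i$, for real $a$, preserve this property. So does setting a variable equal to a real number.

### 7.1 Proof of Lemma 3.1

Discard individuals with $\ell_i=0$. For a set $I$ of size $d$, put $\mu_I=\det A_I$. By Cauchy–Binet, $\mu$ is a probability distribution with marginals $\ell_i$, and
$$Q(w)=\sum_{I\cap J=\emptyset}\mu_I\mu_J\,w^Iw^J.\tag{3}$$
Theorem 1.1 of Anari & Oveis Gharan (2017) states that, for multilinear stable polynomials $g,h$ with nonnegative coefficients and $\alpha\in(0,1)^n$,
$$\sum_Ig_Ih_I\ \ge\ \prod_i\alpha_i^{\alpha_i}(1-\alpha_i)^{1-\alpha_i}\cdot\inf_{y>0}\frac{g(y)}{y^\alpha}\cdot\inf_{z>0}\frac{h(z)}{z^\alpha}.$$
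Take $\alpha=\ell$ and
$$g(y)=\det\sum_iw_iy_iu_iu_i^\top,\qquad h(z)=\prod_i(1+z_i)\cdot\det\sum_i\frac{w_i\,u_iu_i^\top}{1+z_i}.$$
Both polynomials are multilinear and stable, and $\sum_Ig_Ih_I=Q(w)$. The arithmetic-geometric mean inequality under $\mu$ gives
$$g(y)\ge w^\ell y^\ell,\qquad h(z)\ge w^\ell\prod_i(1+z_i)^{1-\ell_i}.$$
Minimizing over each $z_i$, we obtain
$$Q(w)\ge\prod_iw_i^{2\ell_i}\,\frac{(1-\ell_i)^{2(1-\ell_i)}}{(1-2\ell_i)^{1-2\ell_i}}.$$
The logarithm of the fraction is concave on $[0,1/2]$, with endpoint values $0$ and $-\log2$. The fraction is therefore at least $4^{-\ell_i}$. Finally, $\sum_i\ell_i=d$. ∎

### 7.2 Proof of Lemma 4.1

Let $\Psi(w)=\log Q(w)-(1-\delta)\sum_i\log w_i$. Then $\Psi(\mathbf 1)\le0$, and Lemma 3.1 gives $\Psi\ge-d\log4$ on $(0,1]^n$. Since $Q$ is multilinear, the first two derivatives of $\Psi$ in $\log w_i$ are $q_i-(1-\delta)$ and $q_i(1-q_i)\le1/4$.

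Fix $s\in[\delta/16,\delta/8]$ and start from $w=\mathbf 1$. Let $\hat q_i$ denote the estimates. At each step make one of the following moves:

- If $\hat q_i>1-5\delta/8$, decrease $\log w_i$ by $s$.
- If $w_i<1$ and $\hat q_i<1-11\delta/8$, increase $\log w_i$ by $s$.

The weights stay in $(0,1]$. Each move lowers $\Psi$ by at least $s\delta/4-s^2/8\ge\delta^2/128$. After $O(d/\delta^2)$ steps no move is available, and $w$ is calibrated. ∎

### 7.3 Proof of Lemma 4.2

Write $v_j=\sqrt{w_j}\,u_j$. Summing over ordered partitions $(I,J)$ of the individuals other than $i$, define
$$P(x,y)=\sum_{(I,J)}\det\!\big(A_I(w)+xv_iv_i^\top\big)\det\!\big(A_J(w)+yv_iv_i^\top\big)=p_0+p_1(x+y)+p_2xy .$$
The normalizing constant of $\pi_w$ is $2(p_0+p_1)$, so $q_i=p_1/(p_0+p_1)$ and $p_0>0$.

The arm containing $i$ contributes $q_i$ to $s_i$. The other arm contributes at most
$$\frac{\partial_yP(1,0)}{p_0+p_1}=\frac{p_1+p_2}{p_0+p_1}.$$
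This is an inequality because singular assignments add nonnegative terms to the numerator.

The polynomial $P(x,x)$ is obtained from $(\det\sum_jz_jv_jv_j^\top)^2$ by applying $2+\partial_j$ and setting $z_j=0$ for each $j\ne i$, and then setting $z_i=x$. It is therefore real-rooted, so $p_0p_2\le p_1^2$. The other arm's contribution is thus at most $p_1/p_0=q_i/(1-q_i)$. ∎

### 7.4 Proof of Theorem 4.1 and Theorem 3.1(i)

Let $t_i=1/w_i$, $K=192/\delta^3$ and $g(\tau)=\sum_{t_i>\tau}q_i$. Then $K^{2\vartheta}=1+\delta/8$ and $g\le2d$. Calibration and Lemma 4.2 give $s_i\le3q_i/\delta$. We will also use
$$\sum_{t_i\le\tau}t_iq_i\le\int_0^\tau g .$$

*Step 1: a recursion for $g$.* Fix $\tau\ge K$, and let $F=\{i:t_i>\tau\}$ and $G=\{i:t_i>\tau/K\}$. Let $\Pi_0$ be the spectral projection of $A_G$ onto eigenvalues above $1-\delta/4$, and let $\Pi_1=I-\Pi_0$. Every $i\in G$ has $w_i<1$. Therefore
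$$\operatorname{rank}\Pi_0\le\frac{(1/2-\delta)\,g(\tau/K)}{(1-\delta/4)(1-3\delta/2)}\le\frac{1-\delta/4}{2}\,g(\tau/K),\qquad\Pi_1\preceq\frac4\delta\sum_{i\notin G}u_iu_i^\top .$$

Consider a nonsingular arm $S$, and write $A=A_S(w)$ and $A'=A_{S\cap F}(w)$. We claim that
$$\operatorname{tr}(A'A^{-1})\le\operatorname{rank}\Pi_0+\tau^{-1}\operatorname{tr}(\Pi_1A^{-1}).\tag{4}$$
The matrix $Y=A^{-1/2}(A')^{1/2}$ is a contraction. Let $R$ be the orthogonal projection onto the range of $A^{-1/2}\Pi_0$. Then $\|RY\|_F^2\le\operatorname{rank}\Pi_0$, and $(I-R)Y=(I-R)A^{-1/2}\Pi_1(A')^{1/2}$. Since $A'\preceq I/\tau$, inequality (4) follows.

Add (4) over both arms and take expectations. The left side becomes $g(\tau)$, so
$$g(\tau)\le(1-\delta/4)\,g(\tau/K)+\frac{12}{\delta^2\tau}\int_0^{\tau/K}g .\tag{5}$$

*Step 2: solving the recursion.* Let $M=\sup_{\tau>0}\tau^{2\vartheta}g(\tau)$, which is finite. Since $2\vartheta\le1/2$, we have $\int_0^\tau g\le2M\tau^{1-2\vartheta}$. For $\tau\ge K$, inequality (5) gives
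$$\tau^{2\vartheta}g(\tau)\le K^{2\vartheta}\left(1-\frac\delta4+\frac{24}{\delta^2K}\right)M=\left(1-\frac{\delta^2}{64}\right)M .$$
The supremum is therefore determined by $\tau<K$, and $M\le2dK^{2\vartheta}\le3d$.

*Step 3: counting eigenvalues.* Write $\Sigma=\Sigma_{\pi_w}$. Since $A_S\succeq A_S(w)$, we have $u_i^\top\Sigma u_i\le t_iq_i/\delta$.

For $\tau\ge1$, now take $G=\{i:t_i>\tau\}$, and let $\Pi_0$ project onto the eigenvalues of $A_G$ above $1/2$. Then
$$\operatorname{rank}\Pi_0\le g(\tau)\le3d\tau^{-2\vartheta},\qquad\operatorname{tr}\big((I-\Pi_0)\Sigma\big)\le\frac2\delta\sum_{t_i\le\tau}t_iq_i\le\frac{12d}{\delta}\,\tau^{1-2\vartheta}.$$
By interlacing, at most $15d\tau^{-2\vartheta}$ eigenvalues of $\Sigma$ exceed $\tau/\delta$. Since $\delta^{-2\vartheta}\le K^{2\vartheta}\le16/15$, the $j$th largest eigenvalue satisfies $\lambda_j^{2\vartheta}\le16d/j$. Hence
$$\operatorname{tr}\Sigma^\vartheta\le4\sqrt d\,\sum_{j\le d}j^{-1/2}\le8d ,$$
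which proves Theorem 4.1.

By concavity of $\Sigma\mapsto\operatorname{tr}\Sigma^\vartheta$,
$$\mathbb E_{\pi_w}\operatorname{tr}\Sigma_S^\vartheta\le8d,\tag{6}$$
so some $S$ satisfies the bound. For $p\le\vartheta$, use $\Phi_p\le\Phi_\vartheta$. For $p>\vartheta$, use $(\operatorname{tr}\Sigma_S^p)^{1/p}\le(\operatorname{tr}\Sigma_S^\vartheta)^{1/\vartheta}$. This proves Theorem 3.1(i). ∎

### 7.5 Proof of Proposition 4.1

Chen & Liu (2026, Corollary C.13) give a fully polynomial randomized approximation scheme for $\sum_B\det H[B]$. Here $H$ is a rational positive semidefinite matrix, and $B$ ranges over the bases of a matroid.

Take two copies of each individual, with vectors $\sqrt{w_i}\,(x_i,0)$ and $\sqrt{w_i}\,(0,x_i)$, and let $H$ be their Gram matrix. Let the bases be the sets of size $2d$ containing at most one copy of each individual. By (3), the sum equals $\det(X^\top X)^2Q(w)$.

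Since $1-q_i=Q(w)|_{w_i=0}/Q(w)$, we can run the procedure of Lemma 4.1 with high probability of success. Choosing $e^{s/2}$ rational, with bit length $O(\log(1/\delta))$, keeps $H$ rational and of polynomial bit length.

Excluding an element deletes it. Including it contracts the matroid and replaces $H$ by a Schur complement. The counting problem is thus self-reducible, and we can sample a pair $(I,J)$ approximately in proportion to its term in (3) (Jerrum et al., 1986). Treat $I$, leave $J$ untreated, and assign everyone else by fair coins. With exact sampling, the result has law $\pi_w$. By (6) and Markov's inequality, it fails with probability at most $1/4$. The calibration and sampling errors can be made less than $1/4$ in total. ∎

### 7.6 Proof of Lemma 5.1

Replace $F$ by $F+s\mathbf 1\mathbf 1^\top$, and call the resulting matrix $X(s)$. Its derivative is a positive multiple of $v\mathbf 1^\top$. Whenever $X_S$ is invertible, $\tau_S$ is a positive multiple, independent of $S$, of
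$$\mathbf 1^\top X_S^{-1}v_S-\mathbf 1^\top X^+v .$$
By Jacobi's formula, $\tau_S+\tau_{S^c}$ is therefore a positive multiple of
$$\frac d{ds}\Big|_{s=0}\Big(\log\big|\det X_S\det X_{S^c}\big|-\log\det X^\top X\Big).\tag{7}$$

Write $(a,b,c)=(10+s,\,5+s,\,-1+s)$. Up to constant factors, each product $\det X_S\det X_{S^c}$ is either the determinant of the circulant or one of its entries times the corresponding cofactor. There are four possibilities.

| Product | Value at $s=0$ | Logarithmic derivative |
|---|---|---|
| $a(a^2-bc)$ | $10\cdot105$ | $1/10+16/105=53/210$ |
| $b(b^2-ac)$ | $5\cdot35$ | $1/5+1/35=8/35$ |
| $c(c^2-ab)$ | $(-1)(-49)$ | $-1+17/49=-32/49$ |
| $a^3+b^3+c^3-3abc$ | $14\cdot91$ | $3/14$ |

All values are nonzero, and all logarithmic derivatives are at most $53/210$. The squared singular values of the circulant are $(14+3s)^2,\,91,\,91$. So the logarithmic derivative of $\det X^\top X$ is
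$$\frac{3r}{7(1+r)}\ge\frac{54}{210}.$$
Thus (7) is negative, and compactness in $r$ gives (i).

For (ii), it suffices that two rows of $X_r$ together with $\mathbf 1$ are independent. This holds for two rows of the same block, because each block is a basis whose sum is a nonzero multiple of $\mathbf 1$. It holds for one row from each block, because $10,5,-1$ are distinct.

For (iii), cyclic symmetry makes the last three leverages equal, and their common value is
$$\frac13\left(\frac r{1+r}+\frac{26r}{28+13r}\right).$$
Substituting $r=3/2$ and $r=2$ gives the stated numbers. ∎

### 7.7 Proof of Lemma 5.2

Lowering the energy only raises leverage. We may therefore treat $y_0$ as a free parameter with energy exactly $\|y_0\|^2$. Because $U^\top U=I$ and $U^\top e=0$, a cell has total energy $\|b\|^2+a_-\tilde y_j^2$, whatever the value of $r$.

*Forward.* By the choice of $\rho$ and induction on $t$, the minimum energy up to layer $t$, given $y_t$, is $\|y_t\|^2$.

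*Backward.* We arrange that the minimum energy of the rest of the stage, given $y_t$, is $\gamma_t\|y_t\|^2$. This holds for $t=T$. It passes from $t$ to $t-1$ if
$$\gamma_{t-1}=a_-+\frac{\rho^2\gamma_t}{1+a_+\rho^2\gamma_t}.\tag{8}$$
The right side of (8), divided by $\gamma_t$, equals
$$1+\varepsilon(1+1/\gamma_t)\left(e^{-\omega}-\gamma_te^{\omega}\right)+O(\varepsilon^2).$$
For small $\eta$, we have $8\eta\le-\log\gamma_t\le13\eta$. The displayed expression therefore exceeds $1+\eta\varepsilon$ at $\omega=0$, and is below $1-\eta\varepsilon$ at $\omega=10\eta$. Since $\gamma_{t-1}/\gamma_t=1-O(\delta)$, some $\omega\in[0,10\eta]$ solves (8).

*Cells.* After minimizing out all other variables, the energy of $(\tilde y_j,b)\in\mathbb R^4$ is
$$\tilde y_j^2+\big(\|b\|^2+a_-\tilde y_j^2\big)+\gamma_ty_{t,j}^2 .$$
The leverages of all the squares making up this form sum to $4$. The first square has leverage $1/(1+\gamma_{t-1})=1-\varphi_{t-1}$. The last has leverage $\gamma_t/(1+\gamma_t)=\varphi_t$. So the six individuals have total leverage $3-6\delta$.

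Each of them has leverage $\|u_i\|^2+O(\varepsilon)$. By cyclic symmetry, the first three leverages are equal and the last three are equal. By Lemma 5.1(iii) and continuity, some $r$ makes the two values agree. All six then equal $1/2-\delta$.

*Closing block.* The minimum total energy given $(y_T,b')$ is $(1+\gamma_T)\|y_T\|^2+\|b'\|^2$. This proves the claim about the output. It also shows that the leverages in the block are the diagonal entries of $WW^\top+\varphi_TEE^\top$. They equal
$$\frac{1+\varphi_T}{3-3\eta}\le\frac{3/2-2\eta}{3-3\eta}\le\frac12-\frac\eta6\le\frac12-\delta .$$
∎

### 7.8 Proof of Lemma 5.3

We use the following compression estimate, which is proved in Section 7.11.

**Lemma 7.1.** *For all $K,\mu,\xi>0$ there is $c>0$ such that the following holds for large $N$. Let $0\preceq B\preceq KI$ have order $n_1\le N$, and let $\nu(B)+\mu N\le n_2\le n_1$. Let $B'$ be the compression of $B$ to a uniformly random subspace of dimension $n_2$, and put $z=(n_1-\nu(B))/(n_2-\nu(B))$. Then $|\nu(zB')-\nu(B)|\le\xi N$ with probability at least $1-e^{-cN^2}$.*

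The three operations in Lemma 5.3, and the function $\nu$, are monotone in $\Gamma$. Fix $\zeta$ small in terms of $\mu$ and $\xi$. Below, $\approx$ denotes equality up to $O_\mu(\zeta N)$, outside an event of probability $e^{-cN^2}$. Since $|\nu(sB)-\nu(B)|\le N|\log s|$, changing a multiplier by a factor $1+O_\mu(\zeta)$ preserves such relations.

Replace the eigenvalues of $\Gamma$ below $\zeta$ by $0$, and those above $1/\zeta$ by $1/\zeta$. This lowers $\nu$ by at most $\zeta N$. Then scale down so that $\nu(\Gamma)=h-\zeta N$. The nonzero eigenvalues now lie in $[1/K,K]$ for some $K=K(\zeta,\mu)$.

*Conditioning.* Let $n_1=\operatorname{rank}\Gamma$, and let $B$ be the inverse of $\Gamma$ on its range. Then $\nu(B)=n_1-\nu(\Gamma)$. The vectors in this range whose $m_+$ specified rotated coordinates vanish form a uniformly random subspace of dimension $n_1-m_+$. The conditioned covariance $\Gamma_a$ is the inverse of the compression of $B$ to that subspace. By Lemma 7.1,
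$$\nu(\Gamma_a/z_a)\approx h-m_+,\qquad z_a=\frac h{h-m_+}.$$

*Deletion.* The matrix $\Gamma_a$ is bounded by $K$. Its law is invariant under orthogonal conjugation on the remaining $N-m_+$ coordinates. Condition on its spectrum and apply Lemma 7.1 again. The matrix $\Gamma_b$ obtained by deleting $m_-$ coordinates satisfies
$$\nu(z_b\Gamma_b/z_a)\approx h-m_+,\qquad z_b=\frac{N-h}{N-h-m_-}.$$

*Scaling.* Put $B=z_b\Gamma_b/z_a$ and $H=D^{-2}/\operatorname{avg}_jD_{jj}^{-2}$. The map $H\mapsto\operatorname{tr}B(B+H)^{-1}$ is convex. Therefore
$$\nu(\Gamma'/\lambda)=\operatorname{tr}B(B+H)^{-1}\ge\nu(B)-\operatorname{tr}\big[(H-I)B(I+B)^{-2}\big].$$
The law of $B$ is again orthogonally invariant, and $\operatorname{tr}(H-I)=0$. Given the spectrum of $B$, the last trace has mean zero and is $O(\sqrt N)$-Lipschitz in the conjugating matrix. By the concentration inequality (13) below, it is $\approx0$. Taking $\zeta$ small enough proves (2). ∎

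### 7.9 Proof of Proposition 5.1

*Step 1: conditions for nonsingularity.* Suppose an arm has at most one individual in some cell. Choose a nonzero $b$ in that cell orthogonal to $f$ and to that individual's $u_i$, and set all other parameters to zero. This is a null vector for the arm. So we may assume that every cell is split $3{:}3$, $4{:}2$ or $2{:}4$. Likewise, we may assume that each arm's rows of $W$ have rank $N$.

Fix a stage. Let $\sigma_k(t)$ be the number of individuals of arm $k$, minus the number of parameters, in layers $t+1,\dots,T$ and the closing block. Then
$$\sigma_1(t)+\sigma_2(t)=(1-3\eta)N .$$
In layer $t$, let $m_k$ be the number of cells in which arm $k$ has four individuals. Then $\sigma_1(t)=\sigma_1(t-1)-m_1+m_2$, and symmetrically for arm 2. We may also assume
$$\sigma_k(t-1)-m_k\ge-N'.\tag{9}$$

To see this for $k=1$, consider parameter vectors supported on the $m_2$ cells of layer $t$ where arm 1 has two individuals, on the later layers, and on the closing block. In these parts, the arm's individuals minus the parameters number $\sigma_1(t)-m_2=\sigma_1(t-1)-m_1$. If (9) fails, some nonzero such vector annihilates those individuals and all $N'$ output coordinates. All other individuals, including those in later stages, also vanish on it. The arm is then singular.

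None of these conditions depends on the orthogonal matrices.

*Step 2: the layers.* Put $\xi=\eta/(4T)$ and
$$h_k(t)=\sigma_k(t)+\eta N-t\xi N .$$
By (9),
$$h_k(t-1)-m_k\ge\eta N/4,\qquad h_1(t)+h_2(t)\le(1-\eta)N .\tag{10}$$
We maintain certificates for $y_t$ with $\nu(\Gamma_k/\alpha_k(t))\ge h_k(t)$. At $t=0$ the hypothesis provides them, since (10) gives $h_k(0)\le(1-\eta)N$.

In layer $t$, write $h_k=h_k(t-1)$. Apply Lemma 5.3 to $\Gamma_1/\alpha_1(t-1)$, with $(m_+,m_-)=(m_1,m_2)$ and error $\xi/2$. The entries of $D$ are the factors $\rho(1-\varepsilon\tau_S)$ of the balanced cells. The hypotheses of the lemma follow from (10).

By the three cases in Section 5.3, the resulting matrix is a certificate for $y_t$ once we extend it by zero on the $m_1$ conditioned coordinates and by any variance on the $m_2$ free coordinates. Taking that variance large adds at least $m_2-\xi N/2$ to the soft rank. This gives the required $h_1(t)$, with $\alpha_1$ multiplied by the factor $\lambda_1$ from (2). Arm 2 is handled in the same way.

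Let $\Delta=N-h_1-h_2$, which is positive. In $\lambda_1\lambda_2$, the terms involving $m_1$ combine to
$$\frac{h_1}{h_1-m_1}\cdot\frac{h_1+\Delta-m_1}{h_1+\Delta}\ge1,\tag{11}$$
and the terms involving $m_2$ are likewise at least $1$.

The two arms have the same balanced cells, and (10) ensures that there is at least one. Moreover, $\log\rho\ge-11\eta\varepsilon-O(\varepsilon^2)$. Averaging over the balanced cells and using Lemma 5.1(i),
$$\log(\lambda_1\lambda_2)\ge4\log\rho-2\varepsilon\operatorname{avg}(\tau_S+\tau_{S^c})-O(\varepsilon^2)\ge(4\kappa-44\eta)\varepsilon-O(\varepsilon^2)\ge\kappa\varepsilon .\tag{12}$$
After $T$ layers, the product of the two scales has grown by at least $e^{\kappa\varepsilon T}$.

*Step 3: the closing block.* Arm $k$ has $N+\sigma_k(T)$ individuals in this block, and its rows of $W$ have rank $N$. Their forms can all be made zero, by a choice of $b'$, whenever $y_T$ lies in a certain subspace of codimension at most $\sigma_k(T)$. Conditioning the certificate on this subspace changes it by a matrix of rank at most $\sigma_k(T)$. Its soft rank at scale $\alpha_k(T)$ therefore remains at least
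$$h_k(T)-\sigma_k(T)=3\eta N/4 .$$

*Step 4: the output.* Apply Lemma 5.3 with $h=(1-\eta/2)N'$, $m_+=0$, $m_-=N-N'$, $D=I$, and $\mu=\xi=\eta^2/4$. The output has soft rank at least $(1-\eta)N'$, and the scale is multiplied by at least $\eta^2/4$.

The total gain in the product of the scales is at least $(\eta^2/4)^2e^{\kappa\varepsilon T}$. For small $\delta_0$, this is at least $e^{2c_1/\delta}$ with $c_1=\kappa\varepsilon\eta/24$. We applied Lemma 5.3 a total of $2(T+1)$ times, each time with a rotation independent of the current certificate. This gives the probability bound. ∎

### 7.10 Proof of Theorem 3.1(ii) and Corollary 3.1

For a large integer $J$, put $N_j=(2/\eta)^{3J-j}$, so that $N_J=N_0^{2/3}$. Begin with $N_0$ parameters forming the register $y_0$. Give each coordinate three individuals with form $y_{0,j}/\sqrt3$. Then attach $J$ stages, of widths $N_0,\dots,N_{J-1}$.

The dimension $d_J$ lies between $N_0$ and $C(\delta)N_0$, and there are at most $3d_J$ individuals. The total energy is positive definite. Later stages only add energy, so Lemma 5.2 shows that all leverages are at most $1/2-\delta$.

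Initially, $I$ is a certificate for each arm, and $\nu(I/\eta)\ge(1-\eta)N_0$. For a fixed assignment, the probability that Proposition 5.1 fails in some stage is at most $J\exp(-c(\delta)N_0^{4/3})$. There are at most $2^{3C(\delta)N_0}$ assignments. For large $J$, some choice of rotations therefore works for all of them.

Fix such a choice. For every nonsingular assignment, one arm has a final certificate $\Gamma$ with $\nu(\Gamma/\alpha)\ge(1-\eta)N_J$, where
$$\alpha\ge\alpha_*:=\eta\,e^{c_1J/\delta}=\eta\,N_0^{c_0/\delta},\qquad c_0=\frac{c_1}{3\log(2/\eta)}.$$
Since $1-\eta>3/4$, at least $N_J/2$ eigenvalues of $\Gamma$ are at least $\alpha_*$.

Write the final register as $C^\top b$, where $b$ is the full parameter vector, and set $\tilde C=(X^\top X)^{-1/2}C$. Lemma 5.2 gives $\tilde C^\top\tilde C\preceq I$. If $A\in\{A_S,A_{S^c}\}$ corresponds to the arm just selected, the definition of a certificate gives
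$$\Gamma\preceq\tilde C^\top A^{-1}\tilde C\preceq4\,\tilde C^\top\Sigma_S\tilde C .$$
So the compression of $\Sigma_S$ to the range of $\tilde C$ has at least $N_J/2$ eigenvalues of size at least $\alpha_*/4$. This range has dimension $N_J$ and does not depend on $S$.

Now let $\pi$ be any design. For $p\le1$, concavity gives $\operatorname{tr}\Sigma_\pi^p\ge(N_J/2)(\alpha_*/4)^p$. For $p\ge1$, the compression of $\Sigma_\pi$ has mean eigenvalue at least $\alpha_*/8$. Hence $\operatorname{tr}\Sigma_\pi^p\ge N_J(\alpha_*/8)^p$ and $\lambda_{\max}(\Sigma_\pi)\ge\alpha_*/8$.

For general $d$, take the largest $J$ with $d_J\le d$, and add independent coordinates with three identical individuals each. Then $d\le C'(\delta)N_0$, and the preceding bounds give
$$\Phi_p(\Sigma_\pi)\ge c(\delta,p)\,d^{\,c_0/\delta-1/(3p)}.$$
This proves Theorem 3.1(ii).

For Corollary 3.1, Section 3.2 gives $L_0=1/2$. By Theorem 3.1, $R_p(d,1/2-\delta)$ is unbounded if $\delta<\min\{\delta_0,3c_0p\}$, and bounded if $\vartheta(\delta)\ge p$. For small $p$, the latter holds at $\delta=Cp\log(1/p)$. The statement about growth exponents follows by comparing the two parts of the theorem. ∎

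### 7.11 Proof of Lemma 7.1

We use three published results.

First, suppose $\psi$ is $\Lambda$-Lipschitz on $SO(n)$ in the Frobenius norm. Then, under Haar measure,
$$\mathbb P\big(|\psi-\mathbb E\psi|\ge t\big)\le2\exp\!\left(-\frac{(n-2)t^2}{24\Lambda^2}\right)\tag{13}$$
(Meckes, 2019, Theorem 5.17). For symmetric $B$, the law of $OBO^\top$ is the same under $O(n)$ and $SO(n)$.

Second, let $B$ and $P$ be uniformly bounded positive semidefinite matrices whose spectral distributions converge to $\mu_B$ and $\mu_P$. For Haar orthogonal $O$, the expected spectral distribution of $P^{1/2}OBO^\top P^{1/2}$ converges to the free multiplicative convolution $\mu_B\boxtimes\mu_P$ (Voiculescu, 1991; Collins & Śniady, 2006).

Third, for a probability measure $\varpi$ on $[0,\infty)$, define $m_\varpi(z)=\int\frac{zx}{1+zx}\,d\varpi(x)$. Multiplicativity of the $S$-transform (Bercovici & Voiculescu, 1993) states that
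$$m^{-1}_{\mu_B\boxtimes\mu_P}(\phi)=\frac{1-\phi}{\phi}\;m^{-1}_{\mu_B}(\phi)\,m^{-1}_{\mu_P}(\phi)\tag{14}$$
for $0<\phi<1-\max\{\mu_B(\{0\}),\mu_P(\{0\})\}$.

We claim that $\mathbb E\,\nu(zB')-\nu(B)=o(N)$, uniformly over all admissible data. Otherwise, choose a sequence of counterexamples along which the spectral distribution of $B$ converges to some $\mu_B$ and $n_2/n_1$ converges to some $a$. Put $\phi=m_{\mu_B}(1)$. Then $a-\phi\ge\mu$, and $z\to(1-\phi)/(a-\phi)$.

If $\phi=0$, both soft ranks are $o(N)$, a contradiction. Otherwise, let $P$ be a projection of rank $n_2$, so that $m^{-1}_{\mu_P}(\phi)=\phi/(a-\phi)$. By (14),
$$m_{\mu_B\boxtimes\mu_P}\!\left(\frac{1-\phi}{a-\phi}\right)=\phi .$$
Thus $\mathbb E\,\nu(zB')/n_1$ and $\nu(B)/n_1$ both tend to $\phi$. This is again a contradiction, and the claim follows.

Finally, $\nu(zB')$ is $2zK\sqrt N$-Lipschitz in $O$, with $z\le1/\mu$ and $n_1\ge\mu N$. Applying (13) with $t=\xi N/2$ completes the proof. ∎
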